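\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Duty-Cycle Arithmetic and a Four-Fifths Law\\ for Mean Field Control of Identical Energy Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ensemble of identical thermostatic loads can be steered back to its steady state by switching rates that depend on the instantaneous total consumption. We determine how fast such \emph{Mean Field Control} can act when a small fraction, about $2\varepsilon$, of the loads is allowed outside the comfort zone, and the heating and cooling speeds are constant but not necessarily equal. The answer depends on the arithmetic of the duty cycle $a$. Without feedback the asymptotic relaxation rate is of order $\varepsilon^2$. The best asymptotic rate over all $C^1$ feedback laws is of order $\varepsilon^{4/5}$ for badly approximable $a$, and is $\varepsilon^{4/5+o(1)}$ for almost every $a$. For balanced laws, which have equal overshoots and equal nonnegative gains at the two thresholds, we find the rate up to constants for every $a$ and every gain. For these laws \emph{super-relaxation} occurs only at $a=1/2$. Finally, for an explicit weak feedback we prove exponential mixing of the nonlinear dynamics from every initial density in the comfort zone. From a fixed density of finite entropy, the integrated squared consumption error is $O(1/\varepsilon)$. In general, not even a controller observing every load can improve this order under the same comfort and switching constraints.
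\end{abstract}

\maketitle

\section{Introduction}

This manuscript concerns the trade-off between comfort and speed of recovery in a large ensemble of thermostatic loads. A demand response event synchronizes the loads, and their total consumption keeps oscillating long afterwards \cite{IS}. Random switching delays damp the oscillations \cite{AK,CC,MLC}, but they push loads out of the comfort zone. When the fraction of such loads is of order $\varepsilon$, identical loads with constant switching rates relax at a rate of order $\varepsilon^2$ only \cite{MLC}.

M\'etivier and Chertkov \cite{MC} proposed Mean Field Control (MFC), in which the rates depend on the total consumption, read from a single meter. Through linear analysis and simulations they found \emph{super-relaxation}: the consumption settles much faster than the distribution of the loads. They expected most features of their model to survive changes in the device dynamics, and super-relaxation was later found in a discretized model \cite{LMOC}. Both works take the heating and cooling speeds to be equal. Half of the modes are then invisible to the meter, so the ensemble itself still mixes at a rate of order $\varepsilon^2$. Three questions remain, and we address them for arbitrary constant speeds and small $\varepsilon$.

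1) \emph{How fast can the best MFC mix the ensemble?} For almost every duty cycle the optimal asymptotic rate is $\varepsilon^{4/5+o(1)}$. For badly approximable ones its order is exactly $\varepsilon^{4/5}$ (Theorem~\ref{th:opt}). The same limit applies to the consumption.

2) \emph{Is super-relaxation universal?} As a gap between two exponential rates, it is not. For balanced laws, the natural extension of those in \cite{MC}, it disappears as soon as the two speeds differ. Both rates are then given, up to constants, by one Diophantine formula (Theorem~\ref{th:bal}).

3) \emph{Does the acceleration persist far from the steady state?} For an explicit weak feedback it does. The nonlinear dynamics mixes from every density in the comfort zone, at a rate of order $\varepsilon^{3/2}$ for badly approximable duty cycles. For fixed initial data of finite entropy, its integrated consumption error is in general of the same order as under the best centralized controller (Theorem~\ref{th:glob}).

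The role of arithmetic has a precedent. At $\varepsilon=0$ our balanced spectral equation is that of a string damped at one point \cite{BRT,CH}, whose energy decay depends on rational approximations to that point \cite{JTZ,CPSST}. The exponent $4/5$ arises from two effects absent there: the random delays damp high harmonics, and they also shift the phase of the feedback. In the nonlinear part we add small correctors to an entropy, an idea from the theory of hypocoercivity \cite{DMS}. Coupling methods for weakly nonlinear jump processes \cite{Mon} treat the interaction as a perturbation of the mixing, whereas here it is the source of the acceleration.

\subsection{Model}

Choose units in which the comfort zone is $[0,1]$ and the bang-bang cycle lasts one unit of time. A load cools at speed $1/a$ when on and warms at speed $1/b$ when off, where $a+b=1$. The number $a\in(0,1)$ is the \emph{duty cycle}. Let $N(t)$ be the fraction of loads that are on. A \emph{law} is any pair of positive $C^1$ functions $\ell_1,\ell_2$ on $[0,1]$. It prescribes the switching rates
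\begin{equation}
r_{\uparrow\to\downarrow}=\frac{\mathbf 1_{x<0}}{a\,\ell_1(N)},\qquad
r_{\downarrow\to\uparrow}=\frac{\mathbf 1_{x>1}}{b\,\ell_2(N)} .
\end{equation}
Thus $\ell_1$ and $\ell_2$ are the mean overshoots at frozen $N$. Writing the densities as $P=(P_\uparrow,P_\downarrow)=(af,bh)$, we obtain the Nonlinear Fokker--Planck equations
\begin{equation}\label{eq:NFP}
a\partial_tf-\partial_xf=-\Omega,\qquad b\partial_th+\partial_xh=\Omega,\qquad
\Omega\doteq\frac{\mathbf 1_{x<0}f}{\ell_1(N)}-\frac{\mathbf 1_{x>1}h}{\ell_2(N)},\qquad N=a\!\int\! f\,\d x .
\end{equation}
The rates are bounded and Lipschitz in $N$, so each initial probability density has a unique global mild solution. The model of \cite{MC} has $a=1/2$.

Throughout, $\|u\|$ is the distance from a real number $u$ to the nearest integer. The symbols $c,C,\lesssim,\asymp,O(\cdot)$ refer to constants that depend only on $a$, unless stated otherwise. The parameter $\varepsilon$ defined next is always sufficiently small.

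\section{Analysis near the Steady State}

\subsection{Steady State and Boundary Layers}

Adding the stationary equations gives $f=h$, hence $N=a$. Set
\begin{equation}
\varepsilon_i\doteq\ell_i(a),\quad \varepsilon\doteq\frac{\varepsilon_1+\varepsilon_2}{2},\quad
T\doteq1+2\varepsilon,\quad J\doteq\frac1T,\quad
\kappa_1\doteq-J\ell_1'(a),\quad \kappa_2\doteq J\ell_2'(a).
\end{equation}
The unique steady state $P^\st$ has $f=h$ equal to $Je^{x/\varepsilon_1}$, $J$ and $Je^{-(x-1)/\varepsilon_2}$ on $x<0$, $[0,1]$ and $x>1$, respectively. The fraction $N_\out$ of loads outside the comfort zone then equals $2\varepsilon J$.

We call $\kappa_1,\kappa_2$ the \emph{gains}. A law is \emph{balanced} if $\varepsilon_1=\varepsilon_2$ and $\kappa_1=\kappa_2=\kappa\ge0$. The laws of \cite{MC} satisfy these conditions, and so does $\ell_{1,2}=\varepsilon\exp(\mp\kappa T(N-a)/\varepsilon)$.

Consider the cold layer, with depth $\zeta=-x>0$ and $\ell=\ell_1(N(t))$. Let $m(\zeta,t)$ be the mass at depth greater than $\zeta$. Define the inflow, the outflow, the rescaled mass and the switching flux by
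\[
U\doteq f|_{\zeta=0},\qquad V\doteq h|_{\zeta=0},\qquad W\doteq\frac{m(0,t)}{\ell},\qquad S\doteq\frac1\ell\int_0^\infty f\,\d\zeta .
\]
Equation~\eqref{eq:NFP} gives $\partial_tm=f-h$, $(b\partial_t-\partial_\zeta)m=f$ and $(b\partial_t-\partial_\zeta)h=f/\ell$. Three exact identities follow:
\begin{equation}\label{eq:layer}
\frac{\d}{\d t}(\ell W)=U-V,\qquad \frac{\d}{\d t}(a\ell S)=U-S,\qquad
(b\partial_t-\partial_\zeta)\Big(h-\frac m\ell\Big)=\frac{b\dot\ell\,m}{\ell^2}.
\end{equation}
They hold in the hot layer after exchanging $(a,f)$ with $(b,h)$. We label the two layers by $1$ and $2$. They are coupled through
\begin{equation}\label{eq:couple}
U_1(t)=V_2(t-a),\qquad U_2(t)=V_1(t-b),\qquad \dot N=S_2-S_1 .
\end{equation}

\subsection{The Spectral Equation}

Let $\mathcal X$ be the $L^1$ space with weight $\exp(\operatorname{dist}(x,[0,1])/4\varepsilon)$. A \emph{mode} is a nonzero solution of the linearized equations that is proportional to $e^{\lambda t}$, with $\lambda\neq0$, $\Re\lambda>-1$ and profile in $\mathcal X$. It is \emph{visible} if it perturbs $N$. Following \cite{MC,LMOC}, we define the asymptotic relaxation rates of the distribution and of the consumption by
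\begin{equation}
\Gamma\doteq\min\Big\{1,\inf_{\text{modes}}(-\Re\lambda)\Big\},\qquad
\Gamma_N\doteq\min\Big\{1,\inf_{\text{visible modes}}(-\Re\lambda)\Big\}.
\end{equation}
Always $\Gamma_N\ge\Gamma$, and super-relaxation means $\Gamma_N>\Gamma$.

\begin{lemma}\label{lem:true}
If $0<\gamma<\Gamma$, every solution of Eq.~\eqref{eq:NFP} that starts close enough to $P^\st$ in $\mathcal X$ converges to it as $O(e^{-\gamma t})$. The neighborhood and the constant depend on $\gamma$ and on the law.
\end{lemma}

\begin{proof}
Freeze the rates, and split the evolution operator at time $t$ according to the number of switchings. Paths with no switching contribute an operator of norm at most $e^{-(t-1)/4\varepsilon}$. By Duhamel's formula, those with one switching contribute at most a constant times $te^{-(t-2)/4\varepsilon}$.

All other paths cross the comfort zone, so they end in a bounded interval. Their endpoint has a bounded density, because the last switching time does and the two velocities differ. This part of the operator is therefore weakly compact. Weakly compact operators on $L^1$ are strictly singular \cite{Pel}, and adding a strictly singular operator preserves the essential spectrum \cite{Kato}. Hence the essential growth bound is below $-1$.

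The linearized feedback is a bounded rank-one perturbation of the generator, which leaves that bound unchanged \cite{EN}. A stationary perturbation of zero mass has $f=h$, so it does not perturb $N$ and must vanish. The growth bound on perturbations of zero mass is thus at most $-\Gamma$. The nonlinearity is $C^1$ on $\mathcal X$ near $P^\st$, and Duhamel's formula with Gronwall's inequality completes the proof.
\end{proof}

We now use the same letters for the amplitudes of a mode, and let $y$ be the amplitude of $\dot N$. Put $z_i\doteq\varepsilon_i\lambda$, $p_i\doteq1+az_i$ and $q_i\doteq1+bz_i$. Given $U_i$ and $y$, the linearized equations in layer $i$ have exactly one solution in $\mathcal X$. In the cold layer $J\dot\ell=-\kappa_1y$ and $m^\st=J\varepsilon_1e^{-\zeta/\varepsilon_1}$, so the last identity in Eq.~\eqref{eq:layer} gives $V_1-W_1=-b\kappa_1y/q_1$. The other two identities, and their hot counterparts, then give
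\begin{align*}
p_1S_1&=U_1+a\kappa_1y, & (1+z_1)V_1&=U_1+\kappa_1y/q_1,\\
q_2S_2&=U_2-b\kappa_2y, & (1+z_2)V_2&=U_2-\kappa_2y/p_2 .
\end{align*}
Define
\begin{gather*}
\theta_a\doteq a\lambda+\log(1+z_2)+\log\frac{p_1}{q_2},\qquad
\theta_b\doteq b\lambda+\log(1+z_1)-\log\frac{p_1}{q_2},\qquad
\xi\doteq1-e^{-\theta_a},\quad \eta\doteq1-e^{-\theta_b},\\
\rho_1\doteq\frac{1-az_1}{p_1q_1},\qquad \rho_2\doteq\frac{1-bz_2}{p_2q_2},\qquad
d_a\doteq\frac{\kappa_1}{p_1}-\kappa_2\rho_2,\qquad d_b\doteq\kappa_1\rho_1-\frac{\kappa_2}{q_2}.
\end{gather*}
Eliminating $U_i$, $V_i$ and $S_2=S_1+y$ by Eq.~\eqref{eq:couple} leaves
\begin{equation}\label{eq:sys}
\eta S_1+(1-bd_b+b\kappa_1\rho_1\eta)\,y=0,\qquad
\xi S_1-(1-\xi+ad_a+a\kappa_2\rho_2\xi)\,y=0 .
\end{equation}
The modes therefore correspond to the nonzero roots of
\begin{equation}\label{eq:Delta}
\Delta(\lambda)\doteq\xi(1-bd_b)+\eta(1+ad_a)+\xi\eta\,(b\kappa_1\rho_1+a\kappa_2\rho_2-1).
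\end{equation}
By Eq.~\eqref{eq:sys}, a mode can be invisible only if $\xi=\eta=0$.

For a balanced law we drop the indices and put $G\doteq1+(1+2ab\kappa)z+abz^2$. Then
\begin{equation}\label{eq:F}
pq\,\Delta=F\doteq G\,(\xi+\eta-\xi\eta)+\kappa\xi\eta .
\end{equation}
When $G\xi\eta\ne0$, the equation $F=0$ reads
\begin{equation}\label{eq:coth}
\coth\frac{\theta_a}2+\coth\frac{\theta_b}2+\frac{2\kappa}{G}=0 .
\end{equation}
At $a=1/2$ we have $F=\xi\,[G(2-\xi)+\kappa\xi]$. The two factors are the ``$+$'' and ``$-$'' branches of \cite{MC}, where $\lambda$ has the opposite sign.

For any law and small $|\varepsilon\lambda|$, we have $\theta_a=aT\lambda+O(|\varepsilon\lambda|^2)$ and $\theta_b=bT\lambda+O(|\varepsilon\lambda|^2)$. We use this near the $k$-th harmonic as follows. Let $\nu=\varepsilon k$ be small, let $\delta$ be $ka$ minus the nearest integer, and let $\lambda=2\pi\ii kJ+\mu$ with $|\mu|\le1/2$. Then, modulo $2\pi\ii$,
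\begin{equation}\label{eq:near}
\theta_a\equiv x_a=2\pi\ii\delta+aT\mu+O(\nu^2),\qquad
\theta_b\equiv x_b=-2\pi\ii\delta+bT\mu+O(\nu^2).
\end{equation}

\subsection{Asymptotic Analysis of Balanced Laws}

\begin{theorem}\label{th:bal}
For small $\varepsilon$, every balanced law satisfies
\begin{equation}\label{eq:Lambda}
\Gamma\asymp\Lambda\doteq\min\Big\{\frac1\kappa,\ \min_{k\ge1}L_k\Big\},\qquad
L_k\doteq\varepsilon^2k^2+\frac{\kappa\,\|ka\|^2}{1+\kappa^2\varepsilon^2k^2}.
\end{equation}
If $a\neq1/2$, then $\Gamma_N=\Gamma$. The constants and the threshold on $\varepsilon$ are uniform in $\kappa\ge0$ and for $a$ in compact subsets of $(0,1)$.
\end{theorem}

We note four consequences. First, $\Gamma\asymp\varepsilon^2$ at $\kappa=0$, and no gain improves this order when $a$ is rational.

Second, $\Lambda\le2\varepsilon^{2/3}$ always. This is clear if $\kappa\ge\varepsilon^{-2/3}$. Otherwise use Dirichlet's theorem to find $k\le\varepsilon^{-2/3}$ with $\|ka\|\le\varepsilon^{2/3}$.

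Third, a slight detuning from symmetry attains this order. Take $a=1/2+\varepsilon^{2/3}$ and $\kappa=\varepsilon^{-2/3}$. For $k\le\kappa/4$ we have $\|ka\|\ge k/\kappa$, and it follows that $\Lambda\ge\varepsilon^{2/3}/16$.

Fourth, $a=1/2$ is a true exception. There, visible modes are zeros of $G(2-\xi)+\kappa\xi$. At $\kappa=1$ they obey $e^{-\lambda/2}=-(z+1)(z+2)(z+4)/[z(z+6)]$, and the right side has modulus at least $1.14$ for $\Re z\ge-1/4$. Hence $\Gamma_N\ge1/4$, while $\Gamma\asymp\varepsilon^2$.

\begin{proof}
\underline{Lower bound.} Note that $\Lambda\le1$. Let $\gamma_0\doteq c_0\Lambda$ with $c_0$ small, so that $\gamma_0\le c_0$ and $\kappa\gamma_0\le c_0$. Suppose that $\lambda=-\gamma+\ii\omega\neq0$ is a root with $\omega\ge0$ and $\gamma\le\gamma_0$. Put $\nu=\varepsilon\omega$. Then
\begin{equation}\label{eq:G}
\Re G\ge1-c_0-ab\nu^2,\qquad \Im G\ge\nu\,(1-c_0+2ab\kappa).
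\end{equation}
In particular $G\ne0$, so either $\xi=\eta=0$ or Eq.~\eqref{eq:coth} holds.

If $\Re\lambda\ge0$, then $|1+z|\ge\max(|p|,|q|)$. Hence $\Re\theta_a\ge\log|p|>0$ and $\Re\theta_b\ge\log|q|>0$. Since $\theta_a'$ and $\theta_b'$ are bounded, in all cases
\begin{equation}\label{eq:Retheta}
\Re\theta_a,\ \Re\theta_b\ \ge\ c\min(1,\nu^2)-C\gamma_0 .
\end{equation}

Suppose first that $ab\nu^2\ge7/8$, so that $\nu^2\ge7/2$. Both real parts are then positive, and their sum is $-\gamma+2\log|1+z|\ge\log4$. For $\Re\theta>0$ we have $\Re\coth(\theta/2)\ge\tanh(\Re\theta/2)$. The first two terms of Eq.~\eqref{eq:coth} therefore have total real part at least $1/3$. This is impossible, because Eq.~\eqref{eq:G} gives
\[
-\Re\frac{2\kappa}{G}\le\frac{2ab\kappa}{(1-c_0+2ab\kappa)^2}\le\frac1{4(1-c_0)}<\frac13 .
\]

Thus $ab\nu^2<7/8$ and $\Re G\ge1/10$. One of $\Re\theta_a,\Re\theta_b$ must now be nonpositive. It follows that $\gamma>0$ and, by Eq.~\eqref{eq:Retheta}, that $\nu^2\lesssim\gamma_0$. Consequently
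\[
\theta_a=\ii aT\omega+O(\gamma_0),\qquad \theta_b=\ii bT\omega+O(\gamma_0),\qquad |G|\asymp1+\kappa\nu .
\]
With $K\doteq\kappa/(1+\kappa^2\nu^2)$, we claim that
\begin{equation}\label{eq:small}
K\,(|\xi|^2+|\eta|^2)\lesssim\gamma_0 .
\end{equation}
By symmetry we may assume $0<|\xi|\le|\eta|$. We have $\Re\coth(\theta_a/2)=(1-e^{-2\Re\theta_a})/|\xi|^2$, and similarly for $\theta_b$. The real part of Eq.~\eqref{eq:coth} therefore gives $K|\xi|^2\lesssim\gamma_0$. Hence $|\kappa\xi/G|^2\lesssim\kappa\gamma_0\le c_0$. The equation $F=0$ can be written as $\eta\,(e^{-\theta_a}+\kappa\xi/G)=-\xi$. Thus $|\eta|\lesssim|\xi|$, which proves the claim.

Put $w=T\omega/2\pi$. There are three cases.

If $w>1/2$, let $k\ge1$ be the nearest integer to $w$. Then $\nu\asymp\varepsilon k$, and
\[
\|ka\|\le\|aw\|+\|w\|\le2\|aw\|+\|bw\|\lesssim|\xi|+|\eta|+\gamma_0 .
\]
By Eq.~\eqref{eq:small}, $L_k\lesssim\gamma_0=c_0\Lambda$. This is false for small $c_0$.

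If $0<w\le1/2$, then $\Im\theta_a=aT\omega(1+O(\varepsilon^2))$ lies in $(0,\pi)$, and so does $\Im\theta_b$. The left side of Eq.~\eqref{eq:coth} then has negative imaginary part.

If $w=0$, the first two terms of Eq.~\eqref{eq:coth} are below $-c/\gamma$, and the third is at most $20c_0/\gamma$. This too is impossible. Hence $\Gamma\ge c_0\Lambda$.

\underline{Upper bound.} For $0<\gamma\le1/2$ we have $G(-\gamma)\le1$, so $F(-\gamma)\ge c\kappa\gamma^2-C\gamma$. On the other hand, $F(-\gamma)<0$ for $\gamma$ near $0$. For large $\kappa$ there is thus a real root with $\gamma\lesssim1/\kappa$. Since $\Gamma\le1$, we obtain $\Gamma\lesssim\min(1,1/\kappa)$ for all $\kappa$.

It remains to treat the case $\Lambda=L_k\le c_1\min(1,1/\kappa)$ with $c_1$ small. Use the notation of Eq.~\eqref{eq:near}, and put $g=\kappa/(1+\kappa\nu)$. Then $\nu^2\le c_1$, $g^2\delta^2\le c_1$ and $g\nu\le1$. On $|\mu|\le1/2$ we have $|G|\asymp1+\kappa\nu$, and
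\[
F/G=T\mu+O\big(\nu^2+|\mu|^2+g\,(|\delta|+|\mu|+\nu^2)^2\big).
\]
Take $\varrho=C_1(\nu^2+g\delta^2)$, choosing first $C_1$ large and then $c_1$ small. Both $\varrho$ and $g\varrho$ are small, so Rouch\'e's theorem gives a root with $|\mu|<\varrho$. At this root $|\xi|+|\eta|\lesssim|\delta|+\nu^2$.

Let $\gamma=-\Re\mu$. Either $\gamma\lesssim\nu^2$, or both $\Re\theta_a$ and $\Re\theta_b$ are below $-c\gamma$. In the second case $\Re G\le1$, and the real part of Eq.~\eqref{eq:coth} gives
\[
\gamma\lesssim\frac{\kappa\,(\delta^2+\nu^4)}{1+\kappa^2\nu^2}\lesssim L_k .
\]
In both cases $\Gamma\lesssim\Lambda$.

\underline{Visibility.} An invisible mode $\lambda=-\gamma+\ii\nu/\varepsilon$ has $\Re\theta_a=\Re\theta_b=0$. Adding these equations gives $e^\gamma=(1-\varepsilon\gamma)^2+\nu^2$, so $\nu^2\asymp\gamma>0$. We also have
\[
b\theta_a-a\theta_b=ab(b-a)\int_0^z\frac{u^2\,\d u}{(1+u)(1+au)(1+bu)}
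=ab(b-a)\Big[\frac{z^3}3-\frac{z^4}2+O(|z|^5)\Big].
\]
The bracket has real part $-\nu^4/2+O(\varepsilon\nu^4+|\nu|^5)$, which is nonzero when $\varepsilon$ and $\gamma$ are small. So for $a\ne1/2$, all modes with $\gamma$ below a fixed constant are visible. Since $\Gamma\lesssim\varepsilon^{2/3}$, we conclude that $\Gamma_N=\Gamma$.
\end{proof}

\subsection{Optimization over All Laws}

Let $\Gamma^*$ and $\Gamma_N^*$ be the suprema of $\Gamma$ and $\Gamma_N$ over all laws with given $a$ and $\varepsilon$. The two overshoots may differ, and the two gains may have any size and sign. Recall that $a$ is \emph{badly approximable} if $\inf_k k\|ka\|>0$. Every quadratic irrational is badly approximable, and almost every $a$ satisfies $\|ka\|\ge k^{-1-o(1)}$ \cite{Kh}.

\begin{theorem}[Four-fifths law]\label{th:opt}
Let $\varepsilon\to0$ with $a$ fixed.
\begin{itemize}
\item[(i)] If $a$ is badly approximable, then $\Gamma^*\asymp\Gamma_N^*\asymp\varepsilon^{4/5}$.
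\item[(ii)] If $\|ka\|\ge k^{-1-o(1)}$, then $\Gamma^*$ and $\Gamma_N^*$ are both $\varepsilon^{4/5+o(1)}$.
\item[(iii)] For every irrational $a$, $\Gamma^*\lesssim\varepsilon^{4/5}$ along a sequence $\varepsilon\to0$.
\end{itemize}
In (i) and (ii) the stated order is attained by any balanced law with $\kappa=\varepsilon^{-2/5}$.
\end{theorem}

The exponent can be read from Eq.~\eqref{eq:Lambda}. Whatever the gain, the feedback damps the $k$-th harmonic by at most $\|ka\|^2/\varepsilon k$. For a harmonic with $\|ka\|\sim1/k$, this matches the random damping $\varepsilon^2k^2$ at $k\sim\varepsilon^{-3/5}$.

Neither the gain nor the duty cycle needs fine tuning. At $\kappa=\varepsilon^{-2/5}$ and for $0<u\le1$, the inequality $\Lambda<u\varepsilon^{4/5}$ requires some $k<\sqrt u\,\varepsilon^{-3/5}$ with $\|ka\|<\sqrt{2u}\,\varepsilon^{3/5}$. Such $a$ form a set of measure at most $3u$.

To prove the theorem we must rule out unbalanced laws. We treat large and bounded values of $d\doteq\kappa_1-\kappa_2$ separately.

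\begin{lemma}\label{lem:large}
For irrational $a$ there is $D_0$ such that, for small $\varepsilon$, every law with $|d|\ge D_0$ has $\Gamma_N\lesssim\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of laws with $\varepsilon\to0$, $|d|\to\infty$ and $\Gamma_N/\varepsilon\to\infty$. Put $\bar\kappa=b\kappa_1+a\kappa_2$, $\xi_0=1-e^{-a\lambda}$ and $\eta_0=1-e^{-b\lambda}$. Locally uniformly in $\lambda$,
\begin{equation}\label{eq:lowfreq}
\Delta=d\,(a\eta_0-b\xi_0)+\bar\kappa\,\xi_0\eta_0+O\big(1+\varepsilon|\bar\kappa|+\varepsilon|d|\big).
\end{equation}
Along a subsequence, either $d/\bar\kappa\to0$ or $\bar\kappa/d\to\sigma\in\mathbb R$.

In the first case $\Delta/\bar\kappa\to\xi_0\eta_0$. This limit has simple zeros at $2\pi\ii/a$ and $2\pi\ii/b$. By Hurwitz's theorem, $\Delta$ has roots converging to these points. They are visible, since only one of $\xi_0,\eta_0$ vanishes at each point. By Eq.~\eqref{eq:lowfreq} the roots equal
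\[
\frac{2\pi\ii}a-(1+o(1))\frac d{\bar\kappa}+O(\varepsilon)\qquad\text{and}\qquad
\frac{2\pi\ii}b+(1+o(1))\frac d{\bar\kappa}+O(\varepsilon).
\]
One of them has real part at least $-C\varepsilon$, a contradiction.

In the second case $\Delta/d\to\Delta_0\doteq a\eta_0-b\xi_0+\sigma\xi_0\eta_0$. It suffices to find a zero of $\Delta_0$ with positive real part, because Hurwitz's theorem then gives a growing visible mode. With $\sigma'=2\sigma+a-b$, such a zero solves
\[
a\coth(a\lambda/2)+\sigma'=b\coth(b\lambda/2).
\]
Fix $v>0$. As the real phases $\alpha_1,\alpha_2$ vary, the points $a\coth\frac{av+\ii\alpha_1}2+\sigma'$ and $b\coth\frac{bv+\ii\alpha_2}2$ trace circles with the real diameters
\[
\Big[\sigma'+a\tanh\frac{av}2,\ \sigma'+a\coth\frac{av}2\Big]\qquad\text{and}\qquad
\Big[b\tanh\frac{bv}2,\ b\coth\frac{bv}2\Big].
\]
The left ends differ by $\sigma'+(a^2-b^2)v/2+O(v^3)$, and the right ends by $\sigma'+(a^2-b^2)v/6+O(v^3)$. For small $v$ these differences have the same nonzero sign, and the diameters, of length about $2/v$, overlap. So the circles meet, at some $(\alpha_1,\alpha_2)$.

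Since $a/b$ is irrational, there are real $\omega_j$ with $(a\omega_j,b\omega_j)\to(\alpha_1,\alpha_2)$ modulo $2\pi$. The functions $\Delta_0(\cdot+\ii\omega_j)$ converge locally uniformly to a nonzero exponential sum that vanishes at $v$. By Hurwitz's theorem, $\Delta_0$ has a zero with real part above $v/2$.
\end{proof}

When $d$ is bounded, imbalance can add damping of first order in the signed error $\delta$. The next lemma shows that it does so for at most one sign of $\delta$.

\begin{lemma}\label{lem:bounded}
Every law with $|d|\le D_0$ determines a sign with the following property. In the notation of Eq.~\eqref{eq:near}, suppose that $\nu$ and $|\delta|/\nu$ are small and that $\delta$ has this sign. Then there is a mode with $-\Re\lambda\le C(\nu^2+\delta^2/\nu)$. It is visible if $|\delta|\ge C\nu^2$.
\end{lemma}

\begin{proof}
Put $\omega=2\pi kJ$, $\hat\kappa=1+|\kappa_1|+|\kappa_2|$, $M=1+\hat\kappa\nu$, and
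\[
e_+=ab\,(\kappa_1\varepsilon_1+\kappa_2\varepsilon_2),\qquad e_-=\kappa_2\varepsilon_2-\kappa_1\varepsilon_1 .
\]
Taylor expansion gives
\[
d_a=d-a\kappa_1z_1+(1+b)\kappa_2z_2+O(\hat\kappa\nu^2),\qquad
d_b=d-(1+a)\kappa_1z_1+b\kappa_2z_2+O(\hat\kappa\nu^2).
\]
Hence $|d_a|+|d_b|\lesssim M$. Up to errors $O(\hat\kappa\nu^2)$, we also have $ab(d_a-d_b)=\lambda e_+$ and $ad_a+bd_b=d+\lambda e_-$. Substituting Eq.~\eqref{eq:near} into Eq.~\eqref{eq:Delta} yields
\[
\Delta=T\mu\,(1+\ii\omega e_+)-2\pi\ii\delta\,(d+\ii\omega e_-)
+O\big(M\nu^2+\hat\kappa\,(|\delta|+|\mu|+\nu^2)^2\big).
\]
Since $e_+=ab(2\varepsilon\kappa_2+\varepsilon_1d)$ and $d$ is bounded, $|1+\ii\omega e_+|\asymp M$. The affine part of $\Delta$ therefore vanishes at a point $\mu_0=O(|\delta|)$, with
\[
\Re\mu_0=-\frac{2\pi\omega}{T(1+\omega^2e_+^2)}\ \delta\,(e_--d\,e_+).
\]
The factor $e_--d\,e_+$ does not depend on $k$. We choose the sign of $\delta$ that makes $\Re\mu_0\ge0$.

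On the circle $|\mu-\mu_0|=\varrho\doteq C_1(\nu^2+\delta^2/\nu)$, the error term is at most $CM(\nu^2+\delta^2/\nu+\varrho^2/\nu)$, because $\hat\kappa\le M/\nu$. The ratio $\varrho/\nu$ is small by assumption. For large $C_1$, Rouch\'e's theorem gives a root inside the circle, and it has $\Re\lambda\ge-\varrho$.

At this root $x_a$ and $x_b$ are small, and $bx_a-ax_b=2\pi\ii\delta+O(\nu^2)$. If $|\delta|\ge C\nu^2$, then $\xi$ and $\eta$ cannot both vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Take a balanced law with $\kappa=\varepsilon^{-2/5}$. For $k\ge\varepsilon^{-3/5}$ we have $L_k\ge\varepsilon^{4/5}$. For smaller $k$ we have $L_k\ge\kappa\|ka\|^2/2$. Theorem~\ref{th:bal} now gives the lower bounds in (i) and (ii).

For the upper bounds, Lemma~\ref{lem:large} lets us assume $|d|\le D_0$. Let $Q'<\varepsilon^{-3/5}\le Q$ be consecutive denominators of convergents of $a$. Their signed errors $\delta$ have opposite signs, and $\|Qa\|<\|Q'a\|<1/Q$ \cite{Kh}. Thus $k=Q$ and $k=Q+Q'$ have errors of opposite signs, both of size at most $1/Q$. One of these two values has the sign required by Lemma~\ref{lem:bounded}. Provided $\varepsilon Q$ is small, we obtain a mode with
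\[
-\Re\lambda\le C\Big(\varepsilon^2Q^2+\frac1{\varepsilon Q^3}\Big)\le 2C\varepsilon^2Q^2 .
\]
The bound $Q<1/\|Q'a\|$ gives $Q\asymp\varepsilon^{-3/5}$ in case (i) and $Q=\varepsilon^{-3/5+o(1)}$ in case (ii). In both cases $|\delta|\ge\varepsilon^{3/5+o(1)}\gg\nu^2$, so the mode is visible. For (iii), take $\varepsilon=Q^{-5/3}$ with $Q$ running through the denominators of the convergents.
\end{proof}

\section{Relaxation Far from the Steady State}

A demand response event is not a small perturbation. We now study the full Eq.~\eqref{eq:NFP} under the balanced law
\begin{equation}\label{eq:law}
\ell_1=\varepsilon(1-sn),\qquad \ell_2=\varepsilon(1+sn),\qquad n\doteq N-a,\qquad 0<s\le\tfrac12 .
\end{equation}
Define the phase of a load, modulo $1$, as follows. In the comfort zone, $\vartheta=a(1-x)$ if the load is on and $\vartheta=a+bx$ if it is off. In the cold layer $\vartheta=a$, and in the hot layer $\vartheta=0$. Synchronization is measured by the order parameters $\hat P_k\doteq\mathbb E\,e^{2\pi\ii k\vartheta}$, $k\geq1$.

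\begin{theorem}\label{th:glob}
For each $a\in(0,1)$ there is $s>0$ such that the following holds for small $\varepsilon$, under the law \eqref{eq:law}, for every initial probability density supported in the comfort zone.
\begin{itemize}
\item[(i)] For all $t\ge0$, $\int_t^{t+1}N_\out\lesssim\varepsilon$.
\item[(ii)] With $\Lambda_0\doteq\min_{k\ge1}(\varepsilon^2k^2+\varepsilon\|ka\|^2)$,
\[
\|P(t)-P^\st\|_{L^1}\lesssim\sqrt{\log(1/\varepsilon)}\;e^{-c\Lambda_0t}.
\]
\item[(iii)] If $H_0$ is the initial entropy relative to $P^\st$, then $\int_0^\infty n^2\,\d t\lesssim(1+H_0)/\varepsilon$. If $ka\notin\mathbb Z$, the same bound holds for $\int_0^\infty|\hat P_k-\hat P_k^\st|^2\,\d t$, with a constant depending on $k$.
\end{itemize}
Conversely, fix such an initial density with $\hat P_1(0)\ne0$. Any policy, even a centralized one, that obeys (i) and never switches a load inside the comfort zone has $\int_0^\infty n^2\,\d t\gtrsim\varepsilon^{-1}$. Constant rates $\ell_1=\ell_2=\varepsilon$ give $\int_0^\infty n^2\,\d t\gtrsim\varepsilon^{-2}$. In these two lower bounds the constants and the threshold on $\varepsilon$ also depend on $|\hat P_1(0)|$.
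\end{theorem}

By Theorem~\ref{th:bal}, $\Lambda_0$ is comparable to the linear rate of the law \eqref{eq:law}, so the global estimate loses only a constant factor in the rate. We have $\Lambda_0/\varepsilon^2\to\infty$ for every irrational $a$, and $\Lambda_0\asymp\varepsilon^{3/2}$ for badly approximable $a$. The rest of this section proves the theorem.

\medskip
\underline{Estimates in the layers.} We treat the cold layer, the hot one being the same. Note that $\varepsilon/2\le\ell\le3\varepsilon/2$. The layers are initially empty. Integration along $\zeta\mapsto(\zeta,t-b\zeta)$ therefore shows that $m$ decreases along this line, that $m(0,t)=\int f\,\d\zeta$, and that $V=\int(f/\ell)\,\d\zeta$. Moreover, a load leaves a given layer at most once per unit time. Hence
\begin{equation}\label{eq:VW}
W/3\le V\le3W,\qquad W\le2/\varepsilon,\qquad \int_t^{t+1}(V+W)\lesssim1 .
\end{equation}
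Since $N_\out=\ell_1W_1+\ell_2W_2$, this proves (i).

The duration of an excursion into the layer equals its maximal depth, which exceeds $\zeta$ with probability at most $e^{-2\zeta/3\varepsilon}$. Summing over the unit time interval in which the excursion began,
\[
m(\zeta,t)\lesssim\sum_{j\ge0}e^{-2\max(\zeta,j)/3\varepsilon}\lesssim e^{-\zeta/2\varepsilon}.
\]
Together with the monotonicity of $m$, this gives $m(\zeta,t-b\zeta)\lesssim\sqrt{\varepsilon W(t)}\,e^{-\zeta/4\varepsilon}$. The last identity in Eq.~\eqref{eq:layer} says that $V-W=\int_0^{t/b}(b\dot\ell m/\ell^2)(\zeta,t-b\zeta)\,\d\zeta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:R}
(V-W)^2\lesssim\frac{WR}{\varepsilon},\qquad
R(t)\doteq s^2\varepsilon\int_0^te^{-(t-t')/4\varepsilon}\,\dot N(t')^2\,\d t' .
\end{equation}
Note that $\dot R=s^2\varepsilon\dot N^2-R/4\varepsilon$.

Let $\beta(u,v)\doteq u\log(u/v)-u+v$. We use the elementary bounds
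\begin{equation}\label{eq:beta}
(\sqrt u-\sqrt v)^2\le\beta(u,v)\le\frac{(u-v)^2}v,\qquad |u-v|\le2\sqrt{v\,\beta(u,v)}+\beta(u,v).
\end{equation}
Put $Z_1\doteq a\ell_1(S_1-W_1)$ and $Z_2\doteq b\ell_2(S_2-W_2)$, so that $|Z_i|\le1$. By Eq.~\eqref{eq:layer},
\[
\dot Z_1=-\frac{Z_1}{a\ell_1}+b(U_1-W_1)+a(V_1-W_1),
\]
and similarly for $Z_2$. Equations~\eqref{eq:VW}--\eqref{eq:beta} and Young's inequality give
\begin{equation}\label{eq:Z}
\frac{\d}{\d t}Z_i^2\le-\frac{c}{\varepsilon}Z_i^2+C\beta(U_i,W_i)+\frac C\varepsilon R .
\end{equation}
All constants so far are independent of $s$.

\medskip
\underline{An entropy inequality.} We regard each layer as a single reservoir. With $\Phi\doteq\beta(\cdot,J)$, let
\[
H\doteq\int_0^1\big[a\Phi(f)+b\Phi(h)\big]\,\d x+\ell_1\Phi(W_1)+\ell_2\Phi(W_2).
\]
The integral has time derivative $\sum_i[\Phi(V_i)-\Phi(U_i)]$. Each reservoir term has derivative $\Phi'(W)(U-V)-\dot\ell\,(W-J)$. Since $\dot\ell_2=-\dot\ell_1=s\varepsilon\dot N$,
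\[
\dot H=\sum_i\big[\beta(V_i,W_i)-\beta(U_i,W_i)\big]+s\varepsilon\dot N\,(W_1-W_2).
\]
An empty layer contributes zero to the sum, and a nonempty layer stays nonempty, so by continuity the identity can be integrated in time. It holds for $t\ge1$, and for $t\ge0$ if $H_0<\infty$.

Because $\dot N=S_2-S_1$, we have $W_1-W_2=-\dot N+O((|Z_1|+|Z_2|)/\varepsilon)$. Therefore
\[
\dot H\le-\sum_i\beta(U_i,W_i)-\frac{s\varepsilon}2\dot N^2+\frac{Cs}\varepsilon(Z_1^2+Z_2^2)+\frac C\varepsilon R .
\]
Set $E\doteq H+c_1(Z_1^2+Z_2^2)+C_1R$. Choose $c_1$ small, then $C_1$ large, and finally $s$ small. From now on $s$ is fixed. Using Eqs.~\eqref{eq:R} and \eqref{eq:Z},
\begin{equation}\label{eq:E}
\dot E\le-c\,\D,\qquad \D\doteq\sum_i\beta(U_i,W_i)+\varepsilon\dot N^2+\frac{R+Z_1^2+Z_2^2}\varepsilon .
\end{equation}
We have $E(0)=H_0$. For any initial density we also have $E(1)\lesssim\log(1/\varepsilon)$, because $|\dot N|\lesssim1/\varepsilon$ and, at time $1$, $f,h\le6/\varepsilon$ on $[0,1]$.

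\medskip
\underline{The dissipation controls the entropy.} This is the step where arithmetic enters. Let $t_0\ge5$ and $\D_0\doteq\int_{|t-t_0|\le4}\D\,\d t$. We claim that
\begin{equation}\label{eq:coer}
\int_{|t-t_0|\le1/2}\big[\Phi(V_i)+\Phi(W_i)\big]\,\d t\lesssim\D_0/\Lambda_0 .
\end{equation}
Put $\varphi(v)=\sqrt{1+v}$ and $w_i=\varphi(W_i)$. The difference $|\varphi(u)-\varphi(v)|$ is bounded both by $|u-v|$ and by $|\sqrt u-\sqrt v|$. Hence
\begin{equation}\label{eq:w}
|\varphi(U_i)-w_i|^2+|\varphi(V_i)-w_i|^2+\varepsilon|w_1-w_2|^2\lesssim\D .
\end{equation}
By Eq.~\eqref{eq:couple}, the differences $w_1-w_2(\cdot-a)$ and $w_2-w_1(\cdot-b)$ have squared $L^2$ norm $O(\D_0)$ on $|t-t_0|\le3$. So $w=w_2$ satisfies
\begin{equation}\label{eq:shift}
\int_{|t-t_0|\le2}\Big(|w(t)-w(t-1)|^2+\varepsilon|w(t)-w(t-a)|^2\Big)\d t\lesssim\D_0 .
\end{equation}
The same holds for $w=w_1$ with $b$ in place of $a$. Since $\|kb\|=\|ka\|$, the argument below applies to both.

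The equation $\ell\dot W=U-V-\dot\ell W$ gives $\varepsilon|\dot W|\lesssim\sqrt{W\D}+\D$. On $[t,t+\varepsilon]$, let $\bar\D$ be the average of $\D$ and $W^*$ the maximum of $W$. The oscillation of $W$ there is $O(\sqrt{W^*\bar\D}+\bar\D)$. The oscillation of $w$ is at most $\min(\sqrt{W^*},\operatorname{osc}W/\sqrt{W^*})$, which is $O(\sqrt{\bar\D})$. The average $u(t)$ of $w$ over $[t,t+\varepsilon]$ therefore satisfies
\begin{equation}\label{eq:u}
|u-w|^2+\varepsilon^2\dot u^2\lesssim\bar\D,\qquad w\lesssim u .
\end{equation}
The second bound follows from $\frac{\d}{\d t}(\ell W)\ge-(6/\varepsilon)\,\ell W$.

Let $\chi(t)=\max(0,1-|t-t_0|)$, whose integer translates sum to $1$. Define the periodic function $\tilde u(t)=\sum_{j\in\mathbb Z}(\chi u)(t+j)$. On $[t_0-1,t_0]$ it equals $u(t)+\chi(t+1)[u(t+1)-u(t)]$. By Eqs.~\eqref{eq:shift} and \eqref{eq:u} and Parseval's identity, $\tilde u$ and its Fourier coefficients obey
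\[
\int_{|t-t_0|\le1}|\tilde u-w|^2\,\d t+\sum_{k\neq0}A_k|\tilde u_k|^2\lesssim\D_0,\qquad
A_k\doteq\varepsilon^2k^2+\varepsilon\|ka\|^2 .
\]
Let $\delta_k$ be $ka$ minus the nearest integer. The points $(\varepsilon k,\sqrt\varepsilon\,\delta_k)$, $k\in\mathbb Z$, have squared length $A_k$ and are at least $\sqrt{\Lambda_0}$ apart. Counting them in dyadic annuli of the plane gives $\sum_{k\ne0}A_k^{-2}\lesssim\Lambda_0^{-2}$. The Hausdorff--Young and H\"older inequalities now give
\begin{equation}\label{eq:L4}
\|\tilde u-\tilde u_0\|_{L^4}^2\le\Big(\sum_{k\ne0}A_k|\tilde u_k|^2\Big)\Big(\sum_{k\ne0}A_k^{-2}\Big)^{1/2}\lesssim\D_0/\Lambda_0 .
\end{equation}

The constants $\tilde u_0$ of the two layers agree up to $O(\sqrt{\D_0/\Lambda_0})$, since $w_1$ is close to $w_2(\cdot-a)$. Hence all of $\varphi(V_i)$ and $\varphi(W_i)$ are within $O(\sqrt{\D_0/\Lambda_0})$ of a single constant $\varphi(J_*)$ in $L^2(|t-t_0|\le1)$. By Eq.~\eqref{eq:VW}, these functions and $\tilde u$ are bounded in $L^2$. So $V_i$ and $W_i$ are within $O(\sqrt{\D_0/\Lambda_0})$ of $J_*$ in $L^1$. Now average the mass balance
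\[
1=\int_{t-a}^tV_2+\int_{t-b}^tV_1+\ell_1W_1+\ell_2W_2
\]
over $t\in[t_0,t_0+1]$. This gives $|1-TJ_*|^2\lesssim\D_0/\Lambda_0$. We may therefore replace $\varphi(J_*)$ and $\tilde u_0$ by $\varphi(J)$ in these estimates.

Finally, consider a time with $|t-t_0|\le1/2$. If $W$ is below a large constant, then
\[
\Phi(V)+\Phi(W)\lesssim|\varphi(V)-\varphi(J)|^2+|w-\varphi(J)|^2 .
\]
Otherwise $\tilde u\ge u/2\gtrsim w$ is large, and $\Phi(V)+\Phi(W)\lesssim w^3\lesssim|\tilde u-\varphi(J)|^3$. The integral of this cube is at most $\|\tilde u-\varphi(J)\|_{L^2}\|\tilde u-\varphi(J)\|_{L^4}^2\lesssim\D_0/\Lambda_0$. This proves Eq.~\eqref{eq:coer}.

\medskip
\underline{Exponential mixing.} For $t\ge1$, the integral in $H$ equals $\int_{t-a}^t\Phi(V_2)+\int_{t-b}^t\Phi(V_1)$. Also $R+Z_1^2+Z_2^2\le\varepsilon\D$. Equations~\eqref{eq:E} and \eqref{eq:coer} thus give
\[
E(t+10)\le\int_{t+5}^{t+6}E\lesssim\frac1{\Lambda_0}\int_t^{t+10}\D\lesssim\frac{E(t)-E(t+10)}{\Lambda_0}.
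\]
Hence $E(t)\lesssim\log(1/\varepsilon)\,e^{-c\Lambda_0t}$ for $t\ge1$.

The functional $H$ is the relative entropy of two probability measures, since $J(1+\ell_1+\ell_2)=1$. By Pinsker's inequality, the $L^1$ distance from $P$ to $P^\st$ on $[0,1]$ is $O(\sqrt E)$, and so is each $\ell_i|W_i-J|$. The identity $N=a\big(\int_0^1f+\ell_1W_1+\ell_2W_2\big)+Z_1-Z_2$ then gives $|n|\lesssim\sqrt E$.

In each layer, $P-P^\st$ solves the linear equation with the actual rates, with inflow $U_i-J$ and a source $O(|n|\varepsilon^{-1}e^{-\zeta/\varepsilon})$. A load placed at depth $\zeta$ stays in the layer for a further time $t'$ with probability $O(e^{\zeta-t'})$. By Duhamel's formula, the $L^1$ norm of $P-P^\st$ in the layer is at most
\[
Ce^{-t}+C\int_0^te^{-(t-t')}\big(|U_i-J|+|n|\big)(t')\,\d t' .
\]
For $t\ge1$ we have $\int_t^{t+a}|U_1-J|=a\int_0^1|f(x,t)-J|\,\d x\lesssim\sqrt{E(t)}$, and similarly for $U_2$. The interval $t'\le1$ contributes $O(e^{-t})$. This proves (ii).

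\medskip
\underline{The cost of recovery.} Consider any policy that never switches a load inside the comfort zone. Then $\vartheta(t)=\vartheta(0)+t-\tau(t)$, where $\tau(t)$ is the time the load has spent outside. Let $N_t^0(t')$ be the probability that $\vartheta(t)+t'$ lies in $[0,a)$ modulo $1$. This is the consumption predicted by rigid rotation from time $t$.

For a single load, the prediction fails only while the load is outside, or while its predicted phase is within $\tau(t+1)-\tau(t)$ after $0$ or $a$. Hence
\begin{equation}\label{eq:rigid}
\int_0^1|N(t+t')-N^0_t(t')|\,\d t'\le3\int_t^{t+1}N_\out .
\end{equation}
The function $N^0_t$ has mean $a$, and its $k$-th Fourier coefficient has modulus $|\hat P_k(t)\sin\pi ka|/\pi k$.

Under the law \eqref{eq:law}, part (i) and Eq.~\eqref{eq:rigid} give $|\int_t^{t+1}n|\lesssim\varepsilon$. Therefore, for $ka\notin\mathbb Z$,
\[
\int_t^{t+1}n^2\lesssim\varepsilon^2+\int_t^{t+1}\dot N^2,\qquad
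|\hat P_k(t)|^2\le C_k\Big(\varepsilon^2+\int_t^{t+1}n^2\Big).
\]
Moreover $\hat P_k^\st=O(\varepsilon)$, and $\int_0^\infty\dot N^2\lesssim H_0/\varepsilon$ by Eq.~\eqref{eq:E}. Integrate these bounds up to time $C\varepsilon^{-2}\log(1/\varepsilon)$, and use (ii) with $\Lambda_0\ge\varepsilon^2$ afterwards. The total is $O(H_0/\varepsilon+\log(1/\varepsilon))$, which proves (iii).

For the converse, (i) gives $\mathbb E\,\tau(t)\lesssim\varepsilon(1+t)$. So $|\hat P_1(t)|\ge|\hat P_1(0)|/2$ up to a time of order $1/\varepsilon$. Throughout this period, Eq.~\eqref{eq:rigid} bounds $\int_t^{t+1}n^2$ below by a positive constant.

For constant rates, the excursion times are independent and exponential with mean $\varepsilon$. Their number by time $t$ is $2(t-\tau(t))+O(1)$. Doob's inequality gives $\mathbb E|\tau(t)-2\varepsilon Jt|\lesssim\varepsilon\sqrt{1+t}$. Equation~\eqref{eq:VW} still holds, so the same lower bound now persists up to a time of order $\varepsilon^{-2}$. This completes the proof of Theorem~\ref{th:glob}. \qed

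\section{Conclusion}

Equal heating and cooling speeds are a singular case for Mean Field Control. There, balanced feedback settles the meter reading quickly while the ensemble stays synchronized for a time of order $\varepsilon^{-2}$. For a typical duty cycle no feedback law settles the reading at a rate of order one, but the single meter accelerates the mixing of the entire ensemble. The best asymptotic rate improves from $\varepsilon^2$ to $\varepsilon^{4/5+o(1)}$. After a large perturbation, a weak feedback already reduces the integrated consumption error from at least $\varepsilon^{-2}$ to the optimal order $\varepsilon^{-1}$.

The four-fifths law describes the last stage of recovery. The proof of the converse in Theorem~\ref{th:glob} shows that a perturbation of order one needs a time at least of order $1/\varepsilon$. We have proved only local stability for the high-gain laws that attain $\varepsilon^{4/5}$. For badly approximable $a$, the best global mixing time in $L^1$ remains undetermined between $\varepsilon^{-1}$ and $\varepsilon^{-3/2+o(1)}$. All of the analysis assumes infinitely many identical loads with no thermal noise. A natural next question is how much diversity of the loads \cite{MLC} is needed to smooth out the resonances in Eq.~\eqref{eq:Lambda}.

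\begin{thebibliography}{99}
\bibitem{IS} S.~Ihara and F.~C.~Schweppe, Physically based modeling of cold load pickup, IEEE Trans. Power Appar. Syst. \textbf{100}, 4142 (1981).
\bibitem{AK} D.~Angeli and P.-A.~Kountouriotis, A stochastic approach to ``dynamic-demand'' refrigerator control, IEEE Trans. Control Syst. Technol. \textbf{20}, 581 (2012).
\bibitem{CC} M.~Chertkov and V.~Chernyak, Ensemble of thermostatically controlled loads: statistical physics approach, Sci. Rep. \textbf{7}, 8673 (2017).
\bibitem{MLC} D.~M\'etivier, I.~Luchnikov and M.~Chertkov, Power of ensemble diversity and randomization for energy aggregation, Sci. Rep. \textbf{9}, 5910 (2019); arXiv:1808.09555.
\bibitem{MC} D.~M\'etivier and M.~Chertkov, Mean-field control for efficient mixing of energy loads, Phys. Rev. E \textbf{101}, 022115 (2020); arXiv:1810.00450.
\bibitem{LMOC} I.~Luchnikov, D.~M\'etivier, H.~Ouerdane and M.~Chertkov, Super-relaxation of space-time-quantized ensemble of energy loads to curtail their synchronization after demand response perturbation, Appl. Energy \textbf{285}, 116419 (2021); arXiv:2008.03118.
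\bibitem{BRT} A.~Bamberger, J.~Rauch and M.~Taylor, A model for harmonics on stringed instruments, Arch. Rational Mech. Anal. \textbf{79}, 267 (1982).
\bibitem{CH} S.~J.~Cox and A.~Henrot, Eliciting harmonics on strings, ESAIM Control Optim. Calc. Var. \textbf{14}, 657 (2008).
\bibitem{JTZ} S.~Jaffard, M.~Tucsnak and E.~Zuazua, Singular internal stabilization of the wave equation, J. Differential Equations \textbf{145}, 184 (1998).
\bibitem{CPSST} R.~Chill, L.~Paunonen, D.~Seifert, R.~Stahn and Y.~Tomilov, Non-uniform stability of damped contraction semigroups, arXiv:1911.04804.
\bibitem{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser, Hypocoercivity for linear kinetic equations conserving mass, Trans. Amer. Math. Soc. \textbf{367}, 3807 (2015).
\bibitem{Mon} P.~Monmarch\'e, Elementary coupling approach for non-linear perturbation of Markov processes with mean-field jump mechanisms and related problems, arXiv:1809.10953.
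\bibitem{Pel} A.~Pe{\l}czy\'nski, On strictly singular and strictly cosingular operators II, Bull. Acad. Polon. Sci. \textbf{13}, 37 (1965).
\bibitem{Kato} T.~Kato, Perturbation theory for nullity, deficiency and other quantities of linear operators, J. Analyse Math. \textbf{6}, 261 (1958).
\bibitem{EN} K.-J.~Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations} (Springer, 2000), Sec.~IV.2.
\bibitem{Kh} A.~Ya.~Khinchin, \emph{Continued Fractions} (University of Chicago Press, 1964).
\end{thebibliography}

\end{document}
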